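\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qin}{Q_{\mathrm{in}}}
\newcommand{\Qout}{Q_{\mathrm{out}}}

\title{A short proof of local convergence for stochastic gradients\\ in non-separable optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-step minimization of a non-separable loss $\mathcal L(\theta)=F(Y(\theta))$ by the row-sampled gradient $G$ and the cached surrogate $H$ of Li and Wu. Under a power-type gradient inequality, they proved that both iterations stay near the initial point with high probability and converge there at a linear or polynomial rate. We give one short proof for both methods, with the original constants or better ones. A single inequality between expectations yields the rate, the path length, the exit probability and almost sure convergence. No martingale theorem is used. The same argument bounds the path length in mean square, which sharpens the exit probability, and it reduces the loss in the almost sure polynomial rate to a logarithm.
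\end{abstract}

\section{Introduction}

Many training losses depend on the outputs of all samples jointly. They have the form
\[
\mathcal L(\theta)=F(Y(\theta)),
\]
where the rows of $Y(\theta)$ are the sample outputs and $F$ need not be a sum over rows. Restricting such an $F$ to a mini-batch biases the gradient. Li and Wu \cite{LW} instead sample rows of the full gradient $\nabla F$, which is either computed exactly (the estimator $G$) or approximated from cached outputs (the estimator $H$). Their main theorem has one version for each estimator \cite[Theorems 3.1 and 4.1]{LW}. Under a Kurdyka--\L{}ojasiewicz (KL) inequality with exponent $\alpha\in[1/2,1)$, it gives explicit bounds on the exit probability from a ball and on the expected error, and it shows that the confined paths converge to a minimizer.

The proof in \cite{LW}, which is the only one we know, treats the two estimators separately and rests on nine lemmas. Once a Lyapunov function $V_k$ is shown to decrease in conditional mean, three processes are analyzed. The process stopped at the exit time $\tau$ is shown to be a bounded supermartingale, for use in a maximal inequality and the supermartingale convergence theorem. A concave transform of it is a second supermartingale, which controls the length. Finally, the process killed at $\tau$ gives a recurrence for the numbers $n_k=\E[V_k\one_{\{k<\tau\}}]$, and hence the rate.

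We show that the first two analyses can be dropped. The root-mean-square size of step $k$ is at most a constant times $\sqrt{n_k-n_{k+1}}$. The recurrence, which is needed for the rate anyway, forces these square roots to be summable with exactly the required constant. Confinement and almost sure convergence then follow from Markov's inequality and the fact that an integrable sum is almost surely finite.

The tools have clear precedents. The summability of $\sqrt{n_k-n_{k+1}}$ is the deterministic \L{}ojasiewicz argument, as in Absil et al.\ \cite{AMA} and Attouch and Bolte \cite{AB}. The closest stochastic arguments also take expectations before estimating length. Driggs et al.\ \cite{SPRING} do so for variance-reduced proximal methods, and Dereich and Kassing \cite{DK} use decrements of localized expectations for SGD with decreasing steps. For $\alpha=1/2$, An and Lu \cite{AL} obtain confinement by summing $\sqrt{n_k}$; the general bound $n_k=O(k^{-1/(2\alpha-1)})$ makes that sum finite only for $\alpha<3/4$. An et al.\ \cite{ALM} treat $\alpha>1/2$ with decreasing steps and a lower bound on the loss near the boundary, and Weissmann et al.\ \cite{WKAD} derive almost sure rates from the Robbins--Siegmund theorem. Our use of the polarization identity for a biased gradient follows the descent lemma for PAGE \cite{PAGE}. From \cite{LW} we keep the Lyapunov function, the exit time and the constants, as well as the moment bounds, the cache estimate and the derivation of the recurrence by KL and Jensen's inequality. All the estimates we use are proved below. The contributions of this note are the following.
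\begin{itemize}
\item One descent inequality covers $G$ and $H$ and reproduces the constants for both.
\item The main theorem follows from the average of this inequality and a lemma on real sequences. The proof needs no maximal inequality, no supermartingale convergence theorem and no bound on the cache error at exit.
\item The conclusions are slightly stronger. We obtain a mean-square length bound, a smaller exit probability and a weaker step-size condition for $H$. One summation by parts gives both almost sure rates, with only a logarithmic loss in the polynomial case.
\end{itemize}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} states the results and compares them with those of \cite{LW}, and Section~\ref{sec:end} concludes. The proofs are in Appendix~\ref{app}.

\section{The stochastic gradient algorithm}\label{sec:alg}

\subsection{Setup.}
There are $N$ samples, each with an output in $\R^d$, and the parameter is $\theta\in\R^s$. We regard the $N\times d$ matrix $Y(\theta)$ as a vector in $\R^{Nd}$ and denote its Jacobian by $J(\theta)\in\R^{Nd\times s}$, so that $\nabla\mathcal L=J^\T\nabla F(Y)$. Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor. For a matrix it dominates the operator norm.

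The batches $\mathcal B_0,\mathcal B_1,\dots$ are independent uniform subsets of $\{1,\dots,N\}$ of size $b$, and $p=b/N\in(0,1]$. Let $P_k$ be the orthogonal projection of $\R^{Nd}$ onto the rows in $\mathcal B_k$, and let $\E_k$ denote expectation given $\mathcal B_0,\dots,\mathcal B_{k-1}$. Each row is selected with probability $p$, so $\E_kP_k=pI$.

\subsection{Ideal and surrogate updates.}
Fix a deterministic $\theta_0$ and a step size $\eta>0$. Write $Y_k=Y(\theta_k)$, $J_k=J(\theta_k)$ and $g_k=\nabla F(Y_k)$. Starting from the exact cache $\tilde Y_0=Y_0$, both methods iterate
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\Delta_k,\qquad
\Delta_k=-\eta J_k^\T P_kh_k,\qquad
\tilde Y_{k+1}=P_kY_{k+1}+(I-P_k)\tilde Y_k .
\end{equation}
In \emph{case $G$} we take $h_k=g_k$, and the cache has no effect on the parameters. In \emph{case $H$} we take $h_k=h(\tilde Y_k,Y_k)$ for a given surrogate $h$ of $\nabla F$. In both cases $h_k$ is known before $\mathcal B_k$ is drawn. The cache error is $e_k=\tilde Y_k-Y_k$.

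\section{Local convergence analysis for both gradients}\label{sec:conv}

We first fix the assumptions and a common notation for the two cases. We then state two lemmas, the main theorem and its pathwise corollary.

\subsection{Notation and standing assumptions.}
Let $\Qin$ be the open ball of radius $R>0$ about $\theta_0$, and let $\Qout$ be the closed ball of radius $2R$. Suppose that $Y$ is $C^2$ near $\Qout$, and that $F$ is $C^1$ on a convex open set $D\supset Y(\Qout)$ and attains its minimum $F^*$ over $D$. Put $f=F-F^*\ge0$ and $f_k=f(Y_k)$.

\medskip\noindent\textbf{Assumptions.}
\begin{itemize}
\item (A$_1$) $\|\nabla F\|\le B_0$ on $D$.
\item (A$_2$) $\nabla F$ is $L$-Lipschitz on $D$.
\item (A$_3$) $\|J\|\le B_1$ on $\Qout$.
\item (A$_4$) $\|\nabla_\theta^2Y\|\le B_2$ on $\Qout$.
\item (A$_5$) $JJ^\T\succeq\lambda I$ on $\Qout$, with $\lambda>0$.
\item (A$_6$) In case $H$, there are $r>0$ and $B_3\ge0$ such that $\|h(\tilde Y,Y)-\nabla F(Y)\|\le B_3\|\tilde Y-Y\|$ whenever $Y\in Y(\Qout)$ and $\|\tilde Y-Y\|\le r$. In case $G$ we set $B_3=0$.
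\item (KL) $\|\nabla F\|\ge cf^\alpha$ on $D$, with $c>0$ and $\alpha\in[1/2,1)$.
\end{itemize}
These are the assumptions of \cite{LW}, except that A$_6$ is stated there as a derivative bound, of which we keep only the consequence above. As in that paper, set
\[
c_2=\tfrac12(LB_1^2+B_0B_2)B_1^2,\quad
d_0=\tfrac12p(1+p),\quad
C_H=\Bigl(1+\frac2p\Bigr)B_1^4,\quad
D_H=\frac{pB_1^4B_3^2}{2\lambda}.
\]
The remaining quantities depend on the case:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 & \text{case }G & \text{case }H\\ \hline
\text{cache weight }\beta & 0 & 4(D_H+1)/d_0\\
\text{exit level }\bar v & \infty & \text{any number with } f_0<\bar v\le\beta r^2\\
\text{residual }W_k & \|g_k\| & (\|g_k\|^2+\|h_k\|^2+\|e_k\|^2)^{1/2}\\
\text{descent constant }m & p(\lambda-c_2\eta) & \min\{p\lambda/4,\ \beta d_0/2\}\\
\text{KL constant }K & c^{-1} & c^{-1}+\beta^\alpha r^{2\alpha-1}
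\end{array}
\]
In both cases $\|g_k\|\le W_k$ and $\|h_k\|\le W_k$. With $A=c_2+\beta C_H$, the step size is required to satisfy
\begin{equation}\label{eq:step}
\begin{aligned}
&\text{case }G:&& c_2\eta<\lambda, && \eta B_1B_0\le R;\\
&\text{case }H:&& \eta\le1,\quad A\eta\le\lambda/4,\quad && \eta B_1(B_0+B_3r)\le R.
\end{aligned}
\end{equation}
Define the Lyapunov function, the exit time and the confinement event by
\[
V_k=f_k+\beta\|e_k\|^2,\qquad
\tau=\inf\{k\ge0:\|\theta_k-\theta_0\|\ge R\text{ or }V_k\ge\bar v\},\qquad
E=\{\tau=\infty\}.
\]
Note that $V_0=f_0$ and $\tau\ge1$. The quantities to be estimated are the killed mean and the path length,
\[
n_k=\E[V_k\one_{\{k<\tau\}}],\qquad \ell=\sum_{k<\tau}\|\Delta_k\|.
\]
The iteration is used only up to time $\tau$. By Lemma~\ref{lem:step} it is well defined, with $V_k\ge0$, for all $k\le\tau$. A quantity that depends on finitely many batches takes finitely many values, so it is integrable.

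\subsection{Main theorems and lemmas.}
The first lemma describes one step of either method.

\begin{lemma}\label{lem:step}
Assume A$_1$--A$_6$ and \eqref{eq:step}. On $\{k<\tau\}$ we have $\theta_{k+1}\in\Qout$ and
\begin{gather}
\E_k\|\Delta_k\|\le p\eta B_1\|h_k\|,\qquad
\E_k\|\Delta_k\|^2\le p\eta^2B_1^2\|h_k\|^2,\label{eq:moments}\\
\E_kV_{k+1}\le V_k-m\eta W_k^2.\label{eq:descent}
\end{gather}
\end{lemma}

The second lemma is the classical \L{}ojasiewicz estimate for real sequences (cf.\ \cite{AMA,AB}). For $\alpha>1/2$ we write $\gamma=1/(2\alpha-1)$.

\begin{lemma}\label{lem:seq}
Let $\delta>0$ and $\alpha\in[1/2,1)$, and let $(n_k)_{k\ge0}$ be any nonnegative sequence with $n_{k+1}\le n_k-\delta n_k^{2\alpha}$. Then
\begin{equation}\label{eq:sqrt}
\sum_{k\ge0}\sqrt{n_k-n_{k+1}}\le\frac{n_0^{1-\alpha}}{(1-\alpha)\sqrt\delta},
\end{equation}
and
\begin{equation}\label{eq:rates}
n_k\le
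\begin{cases}
n_0(1-\delta)^k&\text{if }\alpha=1/2\text{ and }\delta<1,\\[2pt]
\bigl[n_0^{-(2\alpha-1)}+(2\alpha-1)\delta k\bigr]^{-\gamma}&\text{if }\alpha>1/2\text{ and }n_0>0.
\end{cases}
\end{equation}
\end{lemma}

To state the main theorem, put
\[
\delta=\frac{m\eta}{K^2},\qquad S=\frac{KV_0^{1-\alpha}}{(1-\alpha)m},\qquad u=\frac{B_1S}{R}.
\]

\begin{theorem}\label{thm:main}
Assume A$_1$--A$_6$, (KL) and \eqref{eq:step}. The following hold in both cases.
\begin{enumerate}
\item[(i)] \emph{Rates.} We have $n_0=V_0$ and $n_{k+1}\le n_k-\delta n_k^{2\alpha}$. In particular \eqref{eq:rates} holds.
\item[(ii)] \emph{Length.}
\[
\E\sum_{k<\tau}\eta W_k\le S,\qquad \E\,\ell\le pB_1S,\qquad \E\,\ell^2\le pB_1^2S^2 .
\]
\item[(iii)] \emph{Confinement.} If $p\min\{u,u^2\}+V_0/\bar v\le\zeta<1$, then
\[
\PP(E)\ge1-\zeta,\qquad \E[V_k\one_E]\le n_k,\qquad \E[V_k\mid E]\le\frac{n_k}{1-\zeta}.
\]
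\item[(iv)] \emph{Convergence.} Almost surely on $E$, the length $\ell$ is finite, $V_k\to0$, and $\theta_k$ tends to a point $\theta_\infty\in\overline{\Qin}$ with $f(Y(\theta_\infty))=0$. In case $H$ also $e_k\to0$. If $V_0=0$, then $\tau=\infty$ and neither the parameters nor the cache move.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:as}
Under the assumptions of Theorem~\ref{thm:main}, the following hold almost surely on $E$.
\begin{itemize}
\item If $\alpha=1/2$ and $\delta<1$, then $V_k=o(\widehat\rho^{\,k})$ for each fixed $\widehat\rho\in(1-\delta,1)$.
\item If $\alpha>1/2$, then $V_k=o\bigl(k^{-\gamma}(\log k)^{1+\epsilon}\bigr)$ for each fixed $\epsilon>0$, and $\liminf_kk^\gamma V_k<\infty$.
\end{itemize}
The same bounds hold for $f_k$ and, in case $H$, for $\|e_k\|^2$.
\end{corollary}

\begin{remark}[The statements of Li and Wu]\label{rem:compare}
In case $G$, our $m$, $\delta$, $S$ and $n_k$ are the quantities $c_3$, $d_G$, $\Phi(f_0)/c_3$ and $m_k$ of \cite{LW}. The step-size conditions are identical, and the confinement hypothesis there reads $pu\le\zeta$.

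In case $H$, our $m$, $K$, $A$, $\delta$ and $S$ are their $m_H$, $K_\alpha$, $A_H$, $d_H$ and $\Psi(V_0)/m_H$. They assume $A\eta\le p\lambda/8$ in place of $A\eta\le\lambda/4$, together with a further step-size condition that we do not use. Their confinement hypothesis reads
\[
\sqrt{1+B_3^2}\;u+V_0/\bar v\le\zeta .
\]

In each case the exit time is the same and their hypotheses imply ours. Thus Theorem~\ref{thm:main} contains Theorems 3.1, 3.2, 4.1 and 4.2 of \cite{LW}, with convergence on $E$ understood almost surely, as in the proofs there. Corollary~\ref{cor:as} contains their Corollaries 3.1, 3.2, 4.1 and 4.2, in which the full-sequence polynomial rate is $O(k^{-\gamma+\epsilon})$. The bound on $\E\,\ell^2$ and the resulting term $u^2$ are additions, and are not needed to recover any of these results.
\end{remark}

\section{Conclusion}\label{sec:end}
The local convergence theory of the ideal and cached gradients follows from one descent inequality. After it is averaged over the paths that have not yet exited, the problem concerns a decreasing real sequence. The values of this sequence give the rate, and its decrements control the path length and the exit probability. The argument relies on batches that are drawn independently at each step, so random reshuffling would require a different one-step estimate.

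\appendix
\section{Proofs and Detailed Derivations}\label{app}

\subsection{Proof of Lemma \ref{lem:step}.}
\begin{proof}
Work on $\{k<\tau\}$, omit the index $k$, and mark the index $k+1$ by a superscript $+$. In case $H$ we have $\beta\|e\|^2\le V<\beta r^2$, so $\|e\|\le r$ and A$_6$ applies. Hence in both cases $\|h-g\|\le B_3\|e\|$, and A$_1$, A$_3$ and \eqref{eq:step} give
\[
\|\Delta\|\le\eta B_1\|Ph\|\le\eta B_1\|h\|\le R .
\]
Thus $\theta^+\in\Qout$. Since $\E_k\|Ph\|^2=p\|h\|^2$, the second bound in \eqref{eq:moments} follows. For the first, let $J^{(i)}$ and $h^{(i)}$ be the blocks of sample $i$. The triangle and Cauchy--Schwarz inequalities give $\E_k\|\Delta\|\le p\eta\sum_i\|J^{(i)}\|\|h^{(i)}\|\le p\eta B_1\|h\|$.

By A$_1$--A$_4$, the product $\nabla\mathcal L=J^\T\nabla F(Y)$ is $(LB_1^2+B_0B_2)$-Lipschitz on the ball $\Qout$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
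\bigl|f^+-f+\eta\langle J^\T g,J^\T Ph\rangle\bigr|
\le\tfrac12(LB_1^2+B_0B_2)\|\Delta\|^2\le c_2\eta^2\|Ph\|^2 ,
\end{equation}
and so
\begin{equation}\label{eq:gap}
\E_kf^+\le f-p\eta\langle J^\T g,J^\T h\rangle+pc_2\eta^2\|h\|^2 .
\end{equation}
By polarization, A$_5$ and A$_3$,
\begin{equation}\label{eq:polar}
\begin{aligned}
2\langle J^\T g,J^\T h\rangle
&=\|J^\T g\|^2+\|J^\T h\|^2-\|J^\T(h-g)\|^2\\
&\ge\lambda\|g\|^2+\lambda\|h\|^2-B_1^2B_3^2\|e\|^2 .
\end{aligned}
\end{equation}
For the cache, \eqref{eq:update} gives $e^+=(I-P)(e+Y-Y^+)$, so $\|e^+\|\le\|(I-P)e\|+B_1\|\Delta\|$. Square this using $(x+y)^2\le(1+p/2)x^2+(1+2/p)y^2$. Since $(1+p/2)(1-p)=1-d_0$, \eqref{eq:moments} yields
\begin{equation}\label{eq:cache}
\E_k\|e^+\|^2\le(1-d_0)\|e\|^2+pC_H\eta^2\|h\|^2 .
\end{equation}
Insert \eqref{eq:polar} into \eqref{eq:gap} and add $\beta$ times \eqref{eq:cache}:
\[
V-\E_kV^+\ge\frac{p\eta\lambda}{2}\|g\|^2
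+p\eta\Bigl(\frac\lambda2-A\eta\Bigr)\|h\|^2
+\Bigl(\beta d_0-\frac{p\eta B_1^2B_3^2}{2}\Bigr)\|e\|^2 .
\]
In case $G$ we have $h=g$, $\beta=B_3=0$ and $A=c_2$, so the right side equals $m\eta W^2$. In case $H$ the first two coefficients are at least $p\eta\lambda/4\ge m\eta$. As $\eta\le1$ and $\lambda\le B_1^2$, the third is at least $\beta d_0-D_H\ge\beta d_0/2\ge m\eta$. This proves \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:seq}.}
\begin{proof}
The sequence is nonincreasing, and indices with $n_k=0$ contribute nothing to \eqref{eq:sqrt} and satisfy \eqref{eq:rates}. If $n_k>0$ and $q>0$, then
\[
\int_{n_{k+1}}^{n_k}x^{-q}\,dx\ge\frac{n_k-n_{k+1}}{n_k^{q}} .
\]
For $q=\alpha$ the right side is at least $\sqrt{\delta(n_k-n_{k+1})}$, and the integrals sum to at most $\int_0^{n_0}x^{-\alpha}\,dx$. This is \eqref{eq:sqrt}. For $q=2\alpha$ the right side is at least $\delta$, so $\int_{n_k}^{n_0}x^{-2\alpha}\,dx\ge\delta k$. This is \eqref{eq:rates} for $\alpha>1/2$. For $\alpha=1/2$, iterate $n_{k+1}\le(1-\delta)n_k$.
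\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Put $w_k=(\E[W_k^2\one_{\{k<\tau\}}])^{1/2}$. The event $\{k<\tau\}$ is determined by $\mathcal B_0,\dots,\mathcal B_{k-1}$ and is the disjoint union of $\{k+1<\tau\}$ and $\{\tau=k+1\}$. Integrating \eqref{eq:descent} over it gives
\begin{equation}\label{eq:key}
m\eta\,w_k^2+\E[V_{k+1}\one_{\{\tau=k+1\}}]\le n_k-n_{k+1},
\end{equation}
where both terms on the left are nonnegative.

(i) On $\{k<\tau\}$ we have $V_k^\alpha\le KW_k$. In case $G$ this is (KL). In case $H$, subadditivity of $x\mapsto x^\alpha$ and $\|e_k\|\le r$ give
\[
V_k^\alpha\le f_k^\alpha+\beta^\alpha\|e_k\|^{2\alpha}\le c^{-1}\|g_k\|+\beta^\alpha r^{2\alpha-1}\|e_k\|\le KW_k .
\]
Since $2\alpha\ge1$, Jensen's inequality yields $n_k^{2\alpha}\le\E[V_k^{2\alpha}\one_{\{k<\tau\}}]\le K^2w_k^2$. With \eqref{eq:key} this gives the recurrence, so Lemma~\ref{lem:seq} applies. Also $n_0=V_0$, because $\tau\ge1$.

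(ii) By \eqref{eq:key} and \eqref{eq:sqrt},
\[
\eta\sum_kw_k\le\sqrt{\frac\eta m}\sum_k\sqrt{n_k-n_{k+1}}
\le\sqrt{\frac{\eta}{m\delta}}\;\frac{V_0^{1-\alpha}}{1-\alpha}=S .
\]
The first bound follows because $\E[W_k\one_{\{k<\tau\}}]\le w_k$. By \eqref{eq:moments}, the variable $\|\Delta_k\|\one_{\{k<\tau\}}$ has $L^1$ norm at most $pB_1\eta w_k$ and $L^2$ norm at most $\sqrt p\,B_1\eta w_k$. The triangle inequality in $L^1$ and in $L^2$ gives the other two bounds.

(iii) Summing \eqref{eq:key} gives $\E[V_\tau\one_{\{\tau<\infty\}}]\le V_0$. If $\tau<\infty$, then $\ell\ge R$ or $V_\tau\ge\bar v$, and the second alternative cannot occur in case $G$. By Markov's inequality and (ii),
\[
\PP(\tau<\infty)\le\min\Bigl\{\frac{\E\,\ell}{R},\frac{\E\,\ell^2}{R^2}\Bigr\}+\frac{V_0}{\bar v}
\le p\min\{u,u^2\}+\frac{V_0}{\bar v}\le\zeta .
\]
The two expectation bounds now follow from $E\subset\{k<\tau\}$.

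(iv) By (ii), $\ell$ and $\sum_{k<\tau}W_k$ are almost surely finite. On $E$ the first fact makes $(\theta_k)$ a Cauchy sequence in $\Qin$, and the second gives $V_k^\alpha\le KW_k\to0$. Hence $f(Y(\theta_\infty))=\lim f_k=0$, and $e_k\to0$ when $\beta>0$. If $V_0=0$, then $S=0$, so (ii) and (iii) give $\ell=0$ and $\tau=\infty$ almost surely. Every finite sequence of batches has positive probability, so this holds on every path, and \eqref{eq:update} keeps the cache at $Y_0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:as}.}
\begin{proof}
We may assume $V_0>0$. Let $(a_k)$ be a nonnegative nondecreasing real sequence such that $\sum_{k\ge1}(a_k-a_{k-1})n_k<\infty$. By \eqref{eq:key} and summation by parts,
\[
m\eta\,\E\sum_{k<\tau}a_kW_k^2\le\sum_{k\ge0}a_k(n_k-n_{k+1})
\le a_0n_0+\sum_{k\ge1}(a_k-a_{k-1})n_k<\infty .
\]
So $\sum_ka_kW_k^2<\infty$ almost surely on $E$. On $E$, \eqref{eq:taylor} gives $|f_{j+1}-f_j|\le CW_j^2$ with $C=\eta B_1^2+c_2\eta^2$, and $f_j\to0$ almost surely by Theorem~\ref{thm:main}(iv). Thus $f_k\le C\sum_{j\ge k}W_j^2$. Since also $\beta\|e_k\|^2\le\beta W_k^2$,
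\[
a_kV_k\le(C+\beta)\sum_{j\ge k}a_jW_j^2\longrightarrow0\qquad\text{almost surely on }E .
\]
For $\alpha=1/2$ take $a_k=\widehat\rho^{\,-k}$. For $\alpha>1/2$, so that $\gamma>1$, take $a_0=a_1=0$ and
\[
a_k=\sum_{j=2}^k\frac{j^{\gamma-1}}{(\log j)^{1+\epsilon}}\ge\frac{k^\gamma-1}{\gamma(\log k)^{1+\epsilon}}\qquad(k\ge2).
\]
Both choices are admissible by \eqref{eq:rates}, which proves the two full-sequence rates. Finally, Fatou's lemma gives $\E[\liminf_kk^\gamma V_k\one_E]\le\sup_kk^\gamma n_k<\infty$. The last assertion follows from $V_k=f_k+\beta\|e_k\|^2$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews,
\emph{Convergence of the iterates of descent methods for analytic cost functions},
SIAM J. Optim., 16(2):531--547, 2005.

\bibitem{ALM}
J. An, X. Liao, and Z. Ma,
\emph{Last-iterate convergence of non-convex online SGD with dependent data},
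arXiv:2612.23764, 2026.

\bibitem{AL}
J. An and J. Lu,
\emph{Convergence of stochastic gradient descent under a local \L{}ojasiewicz condition for deep neural networks},
arXiv:2304.09221, 2023.

\bibitem{AB}
H. Attouch and J. Bolte,
\emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features},
Math. Program., 116:5--16, 2009.

\bibitem{DK}
S. Dereich and S. Kassing,
\emph{Convergence of stochastic gradient descent schemes for \L{}ojasiewicz-landscapes},
arXiv:2102.09385, 2021.

\bibitem{SPRING}
D. Driggs, J. Tang, J. Liang, M. Davies, and C.-B. Sch\"onlieb,
\emph{SPRING: A fast stochastic proximal alternating method for non-smooth non-convex optimization},
arXiv:2002.12266, 2020.

\bibitem{LW}
Y. Li and R. Wu,
\emph{A stochastic gradient algorithm for non-separable optimization with convergence guarantee},
arXiv:2606.10383, 2026.

\bibitem{PAGE}
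Z. Li, H. Bao, X. Zhang, and P. Richt\'arik,
\emph{PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization},
arXiv:2008.10898, 2020.

\bibitem{WKAD}
S. Weissmann, S. Klein, W. Azizian, and L. D\"oring,
\emph{Almost sure convergence rates of stochastic gradient methods under gradient domination},
arXiv:2405.13592, 2024.

\end{thebibliography}

\end{document}
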